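\documentclass[10pt]{article}
\usepackage{geometry, amsmath, amsthm, amssymb, hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Eye}{\mathrm{I}}
\newcommand{\Norm}[1]{\left\lVert #1 \right\rVert_2}
\newcommand{\MUL}{\Phi^{\mathrm{MUL}}}
\newcommand{\INV}{\Phi^{\mathrm{INV}}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{deff}[lemma]{Definition}
\newtheorem{hyp}{Hypothesis}
\numberwithin{equation}{section}

\title{A short proof of the size bounds for matrix inversion via Neural Networks designed with Strassen algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent\textbf{Abstract:}

\noindent
We give a short proof of the theorem of Romera and B\'arcena-P\'etisco on the number of weights and layers that a Neural Network needs to approximate the inverse of a matrix. We keep their general activation functions and all their explicit constants. The proof uses an approximate matrix product under which the unit ball of the spectral norm is closed, and it computes averages of powers instead of their sums. The propagation of the error then reduces to the single inequality $e_{j+1}\leq 2e_j+\tau$. The same argument shows that a much less accurate scalar product suffices.

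\vspace{.5cm}
\noindent\textbf{Abbreviated title:} Matrix inversion inside the unit ball.

\section{Introduction}

Many bounds on the size of Neural Networks that solve parametric PDEs rest on a question of linear algebra: how many weights are needed to invert an $n\times n$ matrix up to a given error? Romera and B\'arcena-P\'etisco \cite[Theorem 4.2]{RB} gave an explicit bound, with leading factor $n^{\log_2 7}$, for every activation function with which the product of two scalars can be approximated.

Their algorithm evaluates a Neumann sum by repeated squaring and performs each product with the Strassen algorithm. Most of the proof deals with one difficulty. An approximate product is accurate only on a bounded set, and its inputs are earlier approximate products. Hence the norms and the errors of the intermediate matrices have to be estimated together. In this paper we remove that difficulty.

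\subsection{Our Contribution}

We prove \cite[Theorem 4.2]{RB}, restated below as Theorem \ref{th:inv}. The only external ingredients are Strassen's seven-product identity and the Neumann series. The layout of the network is the one in \cite{RB}. We change its normalization and its analysis.

\begin{itemize}
\item \textbf{A product that preserves the unit ball.} If a network multiplies matrices of norm at most $1$ with error $e$, we divide its output by $1+e$. This costs no weights, and the output again has norm at most $1$. The resulting product can be iterated freely.

\item \textbf{Averages instead of sums.} We compute $2^{-j}\sum_{i<2^j}E^i$, which requires only products and midpoints. Thus both the exact and the approximate computations stay in the unit ball. One recursive inequality replaces the two inductions in \cite[Lemmas B.1 and B.3]{RB}, together with their norm estimates, their smallness conditions on the error and their rescaling by $2^{2^N-1}$.

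\item \textbf{Bounds.} With $N$ doubling steps, the accuracy required of the scalar product is proportional to $4^{-N}$ instead of $2^{-2^N}$ (Corollary \ref{cor:better}). For ReLU, the size bound becomes polylogarithmic in the condition number.
\end{itemize}

\subsection{State of the art}

The closest work is \cite{RB}, from which we take the setting, the statement and the way of counting the weights of the Strassen recursion. We now review the origin of the other ingredients.

\subsubsection{Neural Networks and Matrix Inversion}

Kutyniok, Petersen, Raslan and Schneider \cite{KPRS} emulated the Neumann series with ReLU networks whose size is cubic in $n$. The classical factorization $\sum_{i<2^N}E^i=\prod_{j<N}(\Eye+E^{2^j})$ is used in \cite{LSZ} for $\mathrm{ReLU}^2$, where products are exact and no error propagates. Improved bounds for ReLU, still cubic in $n$, appear in \cite{LLSZ, Romera}. For sparse positive definite systems, \cite{DMU} emulates iterative solvers and avoids forming the inverse.

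\subsubsection{Neural Networks and Multiplication}

Efficient ReLU networks for the product of scalars go back to \cite{Yarotsky}. Telgarsky \cite{Telgarsky} and Schmidt-Hieber \cite{SH} use approximate products that send $[0,1]^2$ to $[0,1]$, so that they can be iterated. Our product is a matrix version of their device. Since we obtain it by a scalar rescaling, it is available for every activation function.

\subsubsection{Errors in the Strassen Algorithm}

The rounding errors of the algorithm of \cite{Strassen} were studied by Brent \cite{Brent}; see also \cite[Chapter 23]{Higham}, and \cite{DPS} for general norms. The factor $12$ in Appendix \ref{app:mul} is the usual growth factor of that analysis.

\subsection{Outline}

Section \ref{sec:prelim} contains the definitions. Sections \ref{sec:mul} and \ref{sec:inv} state the results on multiplication and on inversion, and Section \ref{sec:pde} applies them to Galerkin matrices. The proofs are in Appendices \ref{app:mul} and \ref{app:inv}.

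\section{Preliminaries}\label{sec:prelim}

\subsection{Linear Algebra}

We write $\Eye$ for the identity matrix, $\Norm{\cdot}$ for the spectral norm, and
\[
\B_n=\{X\in\R^{n\times n} : \Norm{X}\leq 1\}.
\]
This set is closed under products and under $(X,Y)\mapsto (X\pm Y)/2$. Taking a submatrix does not increase the norm, and padding with zeros does not change it.

For $\delta\in(0,1)$ and $j\in\N=\{1,2,\dots\}$ we denote
\[
r_j=\sum_{i\geq 2^j}\delta^i=\frac{\delta^{2^j}}{1-\delta}.
\]
If $E=\Eye-\alpha A$ satisfies $\Norm{E}\leq\delta$, then $A^{-1}=\alpha\sum_{i\geq0}E^i$, and so
\begin{equation}\label{eq:tail}
\Big\lVert A^{-1}-\alpha\sum_{i=0}^{2^j-1}E^i\Big\rVert_2\leq|\alpha|\,r_j .
\end{equation}

\subsection{Strassen Algorithm}

Split two square matrices $X,Y$ of even order into four equal blocks $X_{ab}$, $Y_{ab}$. We write the seven products of \cite{Strassen} with each sum or difference of two blocks halved:
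\begin{equation}\label{eq:seven}
\begin{aligned}
Q_1&=\tfrac{X_{11}+X_{22}}{2}\cdot\tfrac{Y_{11}+Y_{22}}{2}, &
Q_2&=\tfrac{X_{21}+X_{22}}{2}\cdot Y_{11}, &
Q_3&=X_{11}\cdot\tfrac{Y_{12}-Y_{22}}{2},\\
Q_4&=X_{22}\cdot\tfrac{Y_{21}-Y_{11}}{2}, &
Q_5&=\tfrac{X_{11}+X_{12}}{2}\cdot Y_{22}, &
Q_6&=\tfrac{X_{21}-X_{11}}{2}\cdot\tfrac{Y_{11}+Y_{12}}{2},\\
Q_7&=\tfrac{X_{12}-X_{22}}{2}\cdot\tfrac{Y_{21}+Y_{22}}{2}.
\end{aligned}
\end{equation}
In this way, the fourteen factors have norm at most $1$ whenever $X$ and $Y$ do. Strassen's identity reads
\begin{equation}\label{eq:strassen}
XY=\begin{pmatrix}
4Q_1+2Q_4-2Q_5+4Q_7 & 2Q_3+2Q_5\\
2Q_2+2Q_4 & 4Q_1-2Q_2+2Q_3+4Q_6
\end{pmatrix}.
\end{equation}

\subsection{Matrix Neural Networks}\label{sec:mnn}

We use the networks of \cite[Definition 2.3]{RB}.

\begin{deff}
Let $\varrho:\R\to\R$. A \emph{$\varrho$-Matrix Neural Network} ($\varrho$-MNN) $\Phi$ is a finite sequence of layers. Each layer applies an affine map $X\mapsto\mathcal{L}X+C$ between spaces of matrices, and then applies to each entry either $\varrho$ or the identity. The choice may depend on the entry, and the last layer uses only the identity. The \emph{realization} $R(\Phi)$ is the composition of the layers, and $L(\Phi)$ is their number. The \emph{number of weights} $M(\Phi)$ is the total number of nonzero coefficients of all the $\mathcal{L}$ and $C$.
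\end{deff}

The arrangement of the entries of a layer in rows and columns affects neither $M$ nor $L$, so we let layers act on tuples of matrices. The following operations are immediate from the definition.
\begin{enumerate}
\item \emph{Concatenation.} Listing the layers of one network after those of another composes the realizations. Weights and layers add up.
\item \emph{Parallelization.} Networks with the same number of layers can be run side by side on separate inputs. Weights add up. The identity of $\R^{n\times n}$ can be realized with $\ell$ layers and $n^2\ell$ weights, for any $\ell\in\N$.
\item \emph{Rescaling and restriction.} We can multiply the input or the output by a constant, fix some inputs to zero, or discard some outputs. This modifies only the first or the last layer, and adds no weights.
\end{enumerate}

The only assumption on $\varrho$ is the one made in \cite{RB}.

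\begin{hyp}\label{hyp}
For all $\sigma,K>0$, some $\varrho$-MNN $\Pi^\varrho_{\sigma,K}$ satisfies $|R(\Pi^\varrho_{\sigma,K})(x,y)-xy|\leq\sigma$ whenever $|x|,|y|\leq K$.
\end{hyp}

We assume it from now on. Proposition \ref{prop:mul}, Theorem \ref{th:inv} and Corollary \ref{cor:better} hold for any choice of these networks.

\section{Matrix Multiplication Approximation}\label{sec:mul}

Our building block is an approximate product under which $\B_n$ is closed.

\begin{proposition}\label{prop:mul}
Let $n\in\N$ and $\sigma,K>0$. Set $\Pi=\Pi^\varrho_{\sigma,K}$, $k=\lceil\log_2n\rceil$ and $\tau=2\cdot16^k\sigma/K^2$. There is a $\varrho$-MNN $\MUL$ with
\begin{equation}\label{eq:mulsize}
M(\MUL)\leq 7n^{\log_27}\big(M(\Pi)+12\big)-12n^2,\qquad
L(\MUL)\leq L(\Pi)+2\log_2n+2,
\end{equation}
whose realization $X*Y=R(\MUL)(X,Y)$ satisfies
\begin{equation}\label{eq:closed}
X*Y\in\B_n\quad\text{and}\quad\Norm{X*Y-XY}\leq\tau\qquad\text{for all }X,Y\in\B_n.
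\end{equation}
\end{proposition}

The proof is given in Appendix \ref{app:mul}. Since $XY-X'Y'=(X-X')Y+X'(Y-Y')$, it follows from \eqref{eq:closed} that
\begin{equation}\label{eq:add}
\Norm{X*Y-X'Y'}\leq\Norm{X-X'}+\Norm{Y-Y'}+\tau\qquad\text{for all }X,Y,X',Y'\in\B_n.
\end{equation}

\section{Matrix Inversion Approximation}\label{sec:inv}

For $\eta>0$, $\delta\in(0,1)$ and $n\in\N$, we define
\[
N(\eta,\delta)=\min\{j\in\N : r_j\leq\eta\},\qquad
\Sigma(\eta,\delta,n)=2^{-2^{N(\eta,\delta)}}\,\frac{\min\{\eta,1/4\}}{16n^3}.
\]
Solving $r_j\leq\eta$ for $j$ gives the expression used in \cite{RB},
\[
N(\eta,\delta)=\max\left\{\left\lceil\log_2\frac{\log_2(\eta(1-\delta))}{\log_2\delta}\right\rceil,1\right\},
\]
whenever that expression is defined, that is, when $\eta(1-\delta)<1$.

\begin{theorem}[{\cite[Theorem 4.2]{RB}}]\label{th:inv}
Let $\varepsilon>0$, $\alpha\neq0$, $\delta\in(0,1)$ and $n\in\N$. Set
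\[
\eta=\varepsilon/|\alpha|,\qquad N=N(\eta/2,\delta),\qquad\Pi=\Pi^\varrho_{\Sigma(\eta,\delta,n),2n}.
\]
There is a $\varrho$-MNN $\INV$ such that
\begin{equation}\label{eq:inverr}
\Norm{A^{-1}-R(\INV)(A)}\leq\varepsilon\qquad\text{for all }A\in\R^{n\times n}\text{ with }\Norm{\Eye-\alpha A}\leq\delta.
\end{equation}
If $N=1$, it has $2(n^2+n)$ weights and $2$ layers. If $N\geq2$, it satisfies
\begin{align}
M(\INV)&\leq14n^{\log_27}(N-1)\big(M(\Pi)+12\big)\notag\\
&\quad+n^2\big(L(\Pi)-14N+20+2\log_2n\big)+n(N+1),\label{eq:invM}\\
L(\INV)&\leq N\big(2\log_2n+5+L(\Pi)\big).\label{eq:invL}
\end{align}
\end{theorem}

In \cite{RB} the bounds are written with $\varepsilon/\alpha$, which presupposes $\alpha>0$. For $\alpha=0$ no matrix satisfies the condition in \eqref{eq:inverr}.

The proof is given in Appendix \ref{app:inv}. It consists of running the iteration $(U,V)\mapsto\big(U^2,\frac{\Eye+U}{2}V\big)$ with $*$ in place of the matrix product. It also gives the following variant.

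\begin{corollary}\label{cor:better}
Theorem \ref{th:inv} remains true with $\Pi=\Pi^\varrho_{\sigma,2n}$ for $\sigma=4^{-N}\eta/(16n^2)$.
\end{corollary}

\begin{remark}\label{rm:relu}
For $\varrho=\mathrm{ReLU}$ and $\sigma<K^2/2$, the network $\Pi^\varrho_{\sigma,K}$ can be chosen with $\mathcal{O}(\log(K^2/\sigma))$ weights and layers; see \cite{Yarotsky} and \cite[Remark 2.6]{RB}. For $\eta\leq1$, Corollary \ref{cor:better} then gives, with an absolute constant $C$,
\[
M(\INV)\leq Cn^{\log_27}N\Big(N+\log_2\frac n\eta\Big),\qquad
L(\INV)\leq CN\Big(N+\log_2\frac n\eta\Big).
\]
The bounds in \cite[Remark 4.4]{RB} have a term of order $2^N$ in place of $N$ inside the parentheses. For that reason their depth is asymptotically larger than the one in \cite[Theorem 3.8]{KPRS}. Here that loss disappears.
\end{remark}

\section{Applications for elliptic parametric PDEs}\label{sec:pde}

Consider a family of symmetric bilinear forms $b_y$ on a Hilbert space $H$ such that
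\[
c_1\lVert u\rVert_H^2\leq b_y(u,u)\leq c_2\lVert u\rVert_H^2\qquad\text{for all }u\text{ and }y,
\]
where $0<c_1<c_2$, and let $\kappa=c_2/c_1$. Their Galerkin matrices $B_y$ with respect to $n$ orthonormal vectors are symmetric, with spectrum in $[c_1,c_2]$. Hence $\Norm{\Eye-\alpha B_y}\leq\delta$ for $\alpha=1/c_2$ and $\delta=1-1/\kappa$.

Suppose that $\eta=c_2\varepsilon\leq1/2$. From $r_j\leq\kappa\exp(-2^j/\kappa)$ we get $N\leq\lceil\log_2(\kappa\ln(2\kappa/\eta))\rceil$. By Remark \ref{rm:relu}, one ReLU-MNN with
\[
\mathcal{O}\Big(n^{\log_27}\,\log\frac\kappa\eta\,\log\frac{n\kappa}\eta\Big)
\]
weights inverts all the $B_y$ with error at most $\varepsilon$. In contrast, a bound containing $2^N$ is at least linear in $\kappa$, because $1-2^N/\kappa\leq\delta^{2^N}\leq1/2$.

\section{Conclusions}

We have recovered the inversion theorem of \cite{RB} from a computation that never leaves the unit ball, so that no intermediate norm has to be estimated. The inversion argument uses only \eqref{eq:closed} and the size of $\MUL$. It therefore applies unchanged to a network built from any other multiplication algorithm.

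\appendix

\section{Proof of Proposition \ref{prop:mul}}\label{app:mul}

\begin{proof}
We first construct, by induction on $j\geq0$, a network $\Psi_j$ that multiplies any two matrices of $\B_{2^j}$ with error at most $d_j=16^j\sigma/K^2$, and such that
\begin{equation}\label{eq:psi}
M(\Psi_j)\leq7^j\big(M(\Pi)+12\big)-12\cdot4^j,\qquad L(\Psi_j)=L(\Pi)+2j.
\end{equation}
The network $\Psi_0$ is the rescaling $(x,y)\mapsto K^{-2}R(\Pi)(Kx,Ky)$. The network $\Psi_{j+1}$ consists of a linear layer that forms the factors in \eqref{eq:seven}, seven parallel copies of $\Psi_j$, and a linear layer that evaluates \eqref{eq:strassen}. The two new layers have $24\cdot4^j$ and $12\cdot4^j$ weights. Thus $M(\Psi_{j+1})=7M(\Psi_j)+36\cdot4^j$, which gives \eqref{eq:psi} for $j+1$.

If $X,Y\in\B_{2^{j+1}}$, the factors in \eqref{eq:seven} lie in $\B_{2^j}$, so each $Q_i$ is computed with error at most $d_j$. By \eqref{eq:strassen}, the block diagonal part of the error in $XY$ has norm at most $12d_j$, and the block antidiagonal part has norm at most $4d_j$. The error is therefore at most $16d_j=d_{j+1}$, and the induction is complete.

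Now restrict the inputs and the output of $\Psi_k$ to their upper left $n\times n$ corners. For $X,Y\in\B_n$, the output $Z$ satisfies $\Norm{Z-XY}\leq d_k$, and so $\Norm{Z}\leq1+d_k$. We define $\MUL$ by rescaling the output:
\[
X*Y=\frac{Z}{1+d_k}\in\B_n.
\]
As $\Norm{Z-X*Y}=d_k\Norm{X*Y}\leq d_k$, we get $\Norm{X*Y-XY}\leq2d_k=\tau$. Finally, \eqref{eq:mulsize} follows from \eqref{eq:psi} and $n\leq2^k<2n$.
\end{proof}

\section{Proof of Theorem \ref{th:inv}}\label{app:inv}

We first build the network for an arbitrary number $J$ of doubling steps.

\begin{lemma}\label{lm:iter}
Let $\MUL$ and $\tau$ be as in Proposition \ref{prop:mul}, and let $\alpha\neq0$, $\delta\in(0,1)$ and $J\geq2$. There is a $\varrho$-MNN $\Phi_J$ with
\begin{equation}\label{eq:itersize}
M(\Phi_J)\leq2(J-1)M(\MUL)+n^2L(\MUL)+6Jn^2,\qquad L(\Phi_J)=J\big(L(\MUL)+1\big),
\end{equation}
such that, whenever $\Norm{\Eye-\alpha A}\leq\delta$,
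\begin{equation}\label{eq:itererr}
\Norm{A^{-1}-R(\Phi_J)(A)}\leq|\alpha|\,\big(r_J+4^J\tau\big).
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1:} The error. Let $E=\Eye-\alpha A$. The matrices $U_j=E^{2^j}$ and $V_j=2^{-j}\sum_{i=0}^{2^j-1}E^i$ satisfy the first line below, and we define $\widehat U_j$, $\widehat V_j$ by the second one:
\begin{align*}
U_1&=EE, & V_1&=\tfrac{\Eye+E}2, & U_{j+1}&=U_jU_j, & V_{j+1}&=\tfrac{\Eye+U_j}2\,V_j,\\
\widehat U_1&=E*E, & \widehat V_1&=\tfrac{\Eye+E}2, & \widehat U_{j+1}&=\widehat U_j*\widehat U_j, & \widehat V_{j+1}&=\tfrac{\Eye+\widehat U_j}2*\widehat V_j.
\end{align*}
All these matrices lie in $\B_n$, since $\B_n$ is closed under midpoints, products and $*$. Let $e_j$ be the larger of $\lVert\widehat U_j-U_j\rVert_2$ and $\lVert\widehat V_j-V_j\rVert_2$. By \eqref{eq:add},
\[
e_1\leq\tau,\qquad e_{j+1}\leq2e_j+\tau,
\]
so $e_J\leq(2^J-1)\tau$. Together with \eqref{eq:tail}, this shows that the output $\alpha2^J\widehat V_J$ satisfies \eqref{eq:itererr}.

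\textbf{Step 2:} The size. We compute $\widehat V_J$ in $J$ stages. Each stage is an affine layer followed by one or two parallel networks with $L(\MUL)$ layers:
\[
\begin{array}{c|c|c|c}
\text{stage}&\text{the affine layer forms}&\text{followed by}&\text{result}\\[2pt]\hline
\rule{0pt}{14pt}1&(E,E),\ \ \Eye-\frac\alpha2A&\MUL,\ \text{identity}&\widehat U_1,\widehat V_1\\[4pt]
1<j<J&(\widehat U_{j-1},\widehat U_{j-1}),\ \ \big(\frac12(\Eye+\widehat U_{j-1}),\widehat V_{j-1}\big)&\MUL,\ \MUL&\widehat U_j,\widehat V_j\\[4pt]
J&\big(\frac12(\Eye+\widehat U_{J-1}),\widehat V_{J-1}\big)&\MUL&\widehat V_J
\end{array}
\]
There are $2(J-1)$ copies of $\MUL$ and one identity, which has $n^2L(\MUL)$ weights. The three kinds of affine layers have $3n^2+3n$, $4n^2+n$ and $2n^2+n$ weights, hence at most $6n^2$ each. Rescaling the output by $\alpha2^J$ gives $\Phi_J$, and \eqref{eq:itersize} follows.
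\end{proof}

It remains to substitute the parameters of the statement.

\begin{proof}[Proof of Theorem \ref{th:inv}]
If $N=1$, we take the two affine layers $A\mapsto E=\Eye-\alpha A$ and $E\mapsto\alpha(\Eye+E)$. Each has $n^2+n$ weights, and \eqref{eq:tail} gives \eqref{eq:inverr}.

Let $N\geq2$. Write $N'=N(\eta,\delta)$ and $\theta=\min\{\eta,1/4\}$. We take $\INV=\Phi_J$, with
\[
\sigma=\Sigma(\eta,\delta,n),\qquad K=2n,\qquad J=\min\{N,N'+1\}\geq2.
\]

\textbf{Step 1:} Proof of \eqref{eq:invM} and \eqref{eq:invL}. Since $J\leq N$, we may replace $J$ by $N$ in the bounds \eqref{eq:itersize}. Inserting \eqref{eq:mulsize}, we obtain
\begin{align*}
M(\INV)&\leq14n^{\log_27}(N-1)\big(M(\Pi)+12\big)+n^2\big(L(\Pi)-18N+26+2\log_2n\big),\\
L(\INV)&\leq N\big(2\log_2n+3+L(\Pi)\big).
\end{align*}
These imply \eqref{eq:invM} and \eqref{eq:invL}, because $26-18N\leq20-14N$ for $N\geq2$.

\textbf{Step 2:} Proof of \eqref{eq:inverr}. By \eqref{eq:itererr}, it is enough to show that $4^J\tau\leq\theta/2$ and $r_J\leq\eta-\theta/2$.

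We have $16^k\leq4n^5$. For $n\geq4$ this follows from $2^k<2n$, and for $n=1,2,3$ it reads $1\leq4$, $16\leq128$ and $256\leq972$. Also $4^J\leq4\cdot2^{2^{N'}}$, since $2N'\leq2^{N'}$. Therefore
\[
4^J\tau=4^J\cdot\frac{16^k}{4n^5}\cdot\frac{2^{-2^{N'}}\theta}{8}\leq\frac\theta2.
\]

If $J=N$, then $r_J\leq\eta/2\leq\eta-\theta/2$. Otherwise $J=N'+1$. Let $q=\delta^{2^{N'}}$, the first term of the series $r_{N'}$. Then
\[
r_J=q\,r_{N'}\leq q\eta\qquad\text{and}\qquad r_J\leq r_{N'}-q\leq\eta-q.
\]
The first bound gives $r_J\leq\eta-\theta/2$ when $q\leq1/2$, and the second one gives it when $q>1/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:better}]
For $N\geq2$ we take $J=N$ and $K=2n$. As $16^k\leq16n^4$, we have $\tau\leq8n^2\sigma=4^{-N}\eta/2$, and so $r_N+4^N\tau\leq\eta$. Step 1 and the case $N=1$ are unchanged.
\end{proof}

\begin{remark}
The case $J<N$ is needed only to match the statement of \cite{RB} literally. There the accuracy $\Sigma(\eta,\delta,n)$ contains $2^{-2^{N'}}$, whereas the construction in \cite[Appendix B]{RB} uses the factor $2^{-2^N}$, which can be smaller.
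\end{remark}

\end{document}
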